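\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{syst}{System}
\newtheorem{ex}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{\LARGE\bf The Consensus Decision Problem\\ for Nonexpansive Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider $n$ agents that switch among finitely many nonlinear update rules. Each rule is assumed to map consensus states to consensus states and to be nonexpansive in the seminorm $\max_i x_i-\min_i x_i$. We prove that the disagreement vanishes for every switching sequence if and only if there is no periodic trajectory outside consensus, up to common shifts, of period less than $3^n$. For piecewise affine rules, this property and the existence of a sequence leading to consensus can both be decided in singly exponential time, and both problems are PSPACE-complete.

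The finiteness theorem holds, with an optimal bound on the period, for nonexpansive maps with a common fixed point in any polyhedral norm. It fails in every norm whose unit ball has uncountably many exposed points, so it characterizes polyhedral norms among semialgebraic ones. In continuous time, for flows that are nonexpansive in a polyhedral norm and share an equilibrium, convergence to it under arbitrary switching holds exactly when no mode has another equilibrium.

\section{Introduction}

In a consensus system, agents repeatedly combine their values in order to agree on a common one. The standard model is $x(t+1)=A(t)x(t)$, where the stochastic matrix $A(t)$ changes with the communication network. Many update rules of interest are not linear. Agents saturate or ignore differences, take maxima or medians, or discard extreme values before averaging. The purpose of this article is to determine when switching among such rules leads to consensus.

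\vspace{.3cm}

For matrices, the question has an exact and finite answer, which goes back to Wolfowitz \cite{Wol} and Paz \cite{Paz}. Blondel and Olshevsky \cite{BO} showed that the decision problem is decidable and NP-hard. Chevalier, Hendrickx and Jungers \cite{CHJ} solved it in singly exponential time for all matrices that fix consensus states and do not increase $\max_i x_i-\min_i x_i$. They later found the optimal bound on the period of a nonconverging product \cite{CHJ2}. Their tool is a graph on the faces of an invariant polyhedron. It rests on a lemma of Lagarias and Wang \cite{LW}: a matrix that preserves a polyhedron sends each open face into a single open face.

The study \cite{CHJ} is motivated by nonlinear systems, which it handles by replacing a rule $x\mapsto A(x)x$ with a set of matrices containing every $A(x)$. The resulting condition is only sufficient, and it can miss very simple convergent rules (Example \ref{ex}). There are reasons to doubt that an exact condition exists. The lemma of Lagarias and Wang is false for nonlinear maps, and convergence is undecidable even for one piecewise affine map \cite{BBKPT}.

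\vspace{.3cm}

We show that an exact finite condition does exist for all \emph{nonexpansive} maps. No monotonicity, homogeneity or differentiability is required. Our results are the following.
\begin{itemize}
\item For finitely many maps that fix the origin and are nonexpansive in a polyhedral norm, one finite graph determines whether all switching sequences lead to the origin, and whether some sequence does. When the first property fails, there is a nonzero periodic trajectory whose period is bounded in terms of the norm alone, and we find the optimal bound (Theorems \ref{main} and \ref{reach}, Proposition \ref{sharp}).
\item For nonexpansive piecewise affine consensus rules given by circuits, both questions can be decided in singly exponential time, and both are PSPACE-complete (Theorem \ref{algo}). If the rule is only required not to increase the disagreement, they are undecidable (Proposition \ref{undec}).
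\item For flows satisfying the same assumptions in a polyhedral norm, it is enough to look at the equilibria of each mode separately (Theorem \ref{cont}).
\item If the unit ball has uncountably many exposed points, there are two nonexpansive maps for which all periodic sequences lead to the origin and some other sequence does not (Theorem \ref{norms}). This differs from the linear case, where periodic sequences suffice for all piecewise analytic norms, including the Euclidean one \cite{LW}.
\end{itemize}

Several nonlinear results are close to ours. Bounded orbits of a \emph{single} nonexpansive map in a polyhedral norm approach periodic orbits of bounded period \cite{Sine,LN}. That theory uses the preservation of equality in the triangle inequality, and so do we. Local criteria for the uniqueness of the fixed point of a single map appear in \cite{AGN}, and in combinatorial form for monotone maps in \cite{AGH}. For switched systems, Moreau \cite{Mor} gives connectivity conditions under a strict convexity assumption on the updates, and Deidda, Guglielmi and Tudisco \cite{DGT} study a joint spectral radius for order-preserving maps on cones. We are not aware of an earlier finiteness theorem or decision procedure for switching among general nonexpansive maps.

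\subsection{Outline}
Section \ref{setting} states the problems. Section \ref{faces} contains the nonlinear substitute for the lemma of Lagarias and Wang, and Section \ref{graph} builds the graph from it. The finiteness theorems are in Section \ref{finite} and their algorithmic consequences in Section \ref{comp}. Section \ref{time} treats continuous time, and Section \ref{other} treats norms that are not polyhedral.

\section{Problem Setting}\label{setting}

Let $S=\{f_1,\dots,f_m\}$ be a set of maps from $\R^n$ to itself, and let $\|\cdot\|$ be a nonzero seminorm. The main example is the disagreement
$$\|x\|_{\mathcal P}=\tfrac12\big(\max_i x_i-\min_i x_i\big),$$
which vanishes exactly on the multiples of $\one=(1,\dots,1)^\top$.

\begin{syst}\label{sys}
Given $x(0)$ and a sequence $\sigma:\mathbb N\to\{1,\dots,m\}$, let
$$x(t+1)=f_{\sigma(t)}(x(t)).$$
\end{syst}

\begin{ass}\label{ass}
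Every $f\in S$ satisfies $\|f(0)\|=0$ and
$$\|f(x)-f(y)\|\le\|x-y\|\quad\text{for all }x,y.$$
\end{ass}

For matrices, this is the assumption of \cite{CHJ}. For $\|\cdot\|_{\mathcal P}$, it holds whenever $f$ is monotone, $f(0)=0$ and $f(x+c\one)=f(x)+c\one$. Indeed, $a\one\le x-y\le b\one$ then implies $a\one\le f(x)-f(y)\le b\one$. This covers all rules composed of weighted averages, maxima, minima, medians and trimmed means. It also covers the rules $x_i+\sum_jh_{ij}(x_j-x_i)$ in which the $h_{ij}$ are nondecreasing, vanish at $0$, and have Lipschitz constants whose sum over $j$ is at most $1$. It excludes discontinuous rules such as those of bounded confidence models.

We say that a trajectory \emph{converges} if $\|x(t)\|\to0$. The existence of a limit value for the agents is discussed at the end of Section \ref{finite}.

\begin{prob}[Asymptotic stability]
Does System \ref{sys} converge for all $x(0)$ and all $\sigma$?
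\end{prob}

\begin{prob}[Reachability of consensus]
Is there a $\sigma$ for which System \ref{sys} converges for all $x(0)$?
\end{prob}

Under Assumption \ref{ass}, each $f\in S$ induces a nonexpansive map of the normed space $X=\R^n/\{x:\|x\|=0\}$, and this map fixes $0$. We work in $X$, and Assumption \ref{ass} is in force, unless stated otherwise. We write $\B$ for the unit ball of $X$. The norm is \emph{polyhedral} if $\B$ is a polytope.

For a word $w=w_1\dots w_k$ on $\{1,\dots,m\}$, let $f_w=f_{w_k}\circ\dots\circ f_{w_1}$. We call $w$ \emph{strict} if $\|f_w(x)\|<\|x\|$ for all $x\ne0$.

\begin{lem}\label{strict}
Fix a finite set of strict words and $0<r<R$. There is a $K$ such that every trajectory with $\|x(0)\|\le R$ has norm less than $r$ after $K$ disjoint occurrences of these words in $\sigma$.
\end{lem}
\begin{proof}
The norm never increases along a trajectory. By compactness, there is a $\gamma>0$ such that $\|x\|-\|f_w(x)\|\ge\gamma$ for all the given words $w$ and all $x$ with $r\le\|x\|\le R$. Take $K>R/\gamma$.
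\end{proof}

\section{Faces and nonexpansive maps}\label{faces}

In this section, the norm is arbitrary.

\subsection{Faces of the unit ball}

A \emph{face} of $\B$ is a nonempty convex set $F\subseteq\B$ that contains every segment of $\B$ whose relative interior it meets. It is \emph{proper} if $F\neq\B$. We use the following facts \cite[Section 18]{Roc}. Faces are compact, and a nonempty intersection of faces is a face. The relative interiors of the proper faces partition the unit sphere. For $x\ne0$, we write $F(x)$ for the face whose relative interior contains $x/\|x\|$. It is the smallest face containing $x/\|x\|$. We also fix a point $v_F$ in the relative interior of each proper face $F$.

A proper face is \emph{exposed} if it equals $\{z\in\B:\varphi(z)=1\}$ for a linear functional $\varphi$ of norm $1$. All proper faces of a polytope are exposed.

For $\|\cdot\|_{\mathcal P}$, the face $F(x)$ is determined by the set of largest entries and the set of smallest entries of $x$. There are $3^n-2^{n+1}+1$ proper faces, and the $v_F$ can be taken to be the vectors of $\{-1,0,1\}^n$ containing both $1$ and $-1$ \cite{CHJ}.

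Write $y\preceq x$ if $\|x\|=\|y\|+\|x-y\|$.

\begin{lem}\label{order}
Let $x\ne0$.
\begin{itemize}
\item[(a)] If $0\ne y\preceq x$, then $F(y)\subseteq F(x)$.
\item[(b)] There is an $\varepsilon>0$ such that $sz\preceq x$ for all $z\in F(x)$ and $0<s\le\varepsilon$.
\end{itemize}
\end{lem}
\begin{proof}
Let $u=x/\|x\|$. In (a) we may assume $y\ne x$. Then $u$ is a convex combination, with positive weights, of $y/\|y\|$ and $(x-y)/\|x-y\|$. Hence $y/\|y\|\in F(x)$.

For (b), $u$ is relatively interior to the bounded set $F(x)$. So there is a $\lambda_0\in(0,1)$ such that
$$\frac{u-\lambda z}{1-\lambda}=u+\frac{\lambda}{1-\lambda}(u-z)\in F(x)$$
for all $z\in F(x)$ and $0<\lambda\le\lambda_0$. Thus $\|u-\lambda z\|=1-\lambda$, and $\varepsilon=\lambda_0\|x\|$ works.
\end{proof}

\subsection{A nonlinear face lemma}

A nonexpansive map can split an open face. In the maximum norm of $\R^2$, the map $x\mapsto(\min(x_1,1-x_2),0)$ keeps half of the side $x_1=1$ on the unit sphere and sends the other half inside the ball. The next lemma shows that one point whose norm is preserved nevertheless controls its whole closed face on all sufficiently small spheres.

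\begin{lem}\label{key}
Let $f$ be nonexpansive with $f(0)=0$, and suppose that $\|f(x)\|=\|x\|>0$. Then there is an $\varepsilon>0$ such that
$$f\big(sF(x)\big)\subseteq sF(f(x))\qquad\text{for all }0<s\le\varepsilon.$$
If moreover $F(f(x))\subseteq F(x)$, then $f$ has a nonzero fixed point.
\end{lem}
\begin{proof}
Take $\varepsilon$ from Lemma \ref{order}(b), and let $y\in sF(x)$ with $0<s\le\varepsilon$. Then
$$\|x\|=\|f(x)\|\le\|f(y)\|+\|f(x)-f(y)\|\le\|y\|+\|x-y\|=\|x\|.$$
All the inequalities are equalities, so $\|f(y)\|=s$ and $f(y)\preceq f(x)$. Lemma \ref{order}(a) gives $f(y)\in sF(f(x))$. The last claim is Brouwer's theorem on the compact convex set $\varepsilon F(x)$.
\end{proof}

\section{Graph representation}\label{graph}

In Sections \ref{graph} to \ref{time}, the norm is polyhedral.

\begin{defi}[Local graph of faces]
For a face $F$ and an index $i$, let $\delta_i(F)$ be the smallest face $G$ such that
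\begin{equation}\label{germ}
f_i(sF)\subseteq sG\quad\text{for all sufficiently small }s>0.
\end{equation}
The \emph{local graph of faces} has one node for each face, including $\B$, and an edge labelled $i$ from each $F$ to $\delta_i(F)$.
\end{defi}

The smallest face exists because $G=\B$ satisfies (\ref{germ}), and the finitely many faces that satisfy (\ref{germ}) are closed under intersection. Since $f_i(0)=0$, we have $\delta_i(\B)=\B$. We write $\delta_w=\delta_{w_k}\circ\dots\circ\delta_{w_1}$.

The graph depends only on the maps near the origin. Part (c) of the next lemma shows that it still accounts for trajectories of every size, and part (d) shows how to compute it.

\begin{lem}\label{delta}
The following hold.
\begin{itemize}
\item[(a)] If $F\subseteq G$, then $\delta_w(F)\subseteq\delta_w(G)$ for every word $w$.
\item[(b)] There is an $\varepsilon>0$ such that $f_w(\varepsilon F)\subseteq\varepsilon\,\delta_w(F)$ for all faces $F$ and all words $w$.
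\item[(c)] If $\|f_w(x)\|=\|x\|>0$, then $\delta_w(F(x))\subseteq F(f_w(x))$.
\item[(d)] If $F$ is proper and $s>0$ is small enough, then $f_i(sv_F)/s$ lies in the relative interior of $\delta_i(F)$.
\end{itemize}
In particular, a word $w$ is strict if and only if $\delta_w(F)=\B$ for all faces $F$.
\end{lem}
\begin{proof}
Part (a) follows from the definition. For (b), choose $\varepsilon$ small enough for each of the finitely many edges, and compose the inclusions.

For one letter, (c) is Lemma \ref{key}. If $w=ui$, then $\|f_u(x)\|=\|x\|$ as well. By induction and (a),
$$\delta_w(F(x))\subseteq\delta_i\big(F(f_u(x))\big)\subseteq F(f_w(x)).$$

For (d), let $x=sv_F$. If $\delta_i(F)=\B$, then (c) forces $\|f_i(x)\|<s$, as required. Otherwise (\ref{germ}) gives $\|f_i(x)\|=s$ and $F(f_i(x))\subseteq\delta_i(F)$, and (c) gives the reverse inclusion.

Finally, if $\delta_w(F)$ is proper for some $F$, then $F$ is proper and $f_w$ preserves the norm of $\varepsilon v_F$ by (b). The converse follows from (c).
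\end{proof}

\begin{ex}\label{ex}
Take $n=3$ and $\|\cdot\|_{\mathcal P}$. Let
$$f_1(x)=\big(\max(x_1,x_2),\ \max(x_2,x_3),\ \max(x_3,x_1)\big),$$
and let $f_2(x)=-f_1(-x)$ be the same rule with minima. Each rule alone reaches consensus in two steps. There are twelve proper faces. All edges lead to $\B$, except those of the cycle
\begin{align*}
(1,-1,-1)&\xrightarrow{1}(1,-1,1)\xrightarrow{2}(-1,-1,1)\xrightarrow{1}(-1,1,1)\\
&\xrightarrow{2}(-1,1,-1)\xrightarrow{1}(1,1,-1)\xrightarrow{2}(1,-1,-1).
\end{align*}
Opposite faces behave differently under $f_1$, so they cannot be merged as they are in \cite{CHJ}.

The cycle is also an actual trajectory. If $f_1(x)=A(x)x$ for all $x$, then $f_2(x)=A(-x)x$. Every set of matrices that represents $f_1$ therefore generates this trajectory, and no such set can certify the convergence of $f_1$ alone.
\end{ex}

\section{Finiteness}\label{finite}

Let $M$ be the number of proper faces of $\B$. Let $W\le M$ be the largest number of proper faces none of which contains another. For $\|\cdot\|_{\mathcal P}$, both numbers are less than $3^n$.

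\begin{thm}[Finiteness]\label{main}
Let $S$ be a finite set of maps satisfying Assumption \ref{ass} for a polyhedral norm. The following are equivalent.
\begin{itemize}
\item[(i)] The answer to Problem 1 is positive.
\item[(ii)] No map $f_w$ with $1\le|w|\le W$ has a nonzero fixed point in $X$.
\item[(iii)] The local graph of faces has no cycle other than the loops at $\B$.
\item[(iv)] Every word of length $M$ is strict.
\end{itemize}
When they hold, convergence is uniform in $\sigma$ and on bounded sets of initial conditions.
\end{thm}
\begin{proof}
(i)$\Rightarrow$(ii). A nonzero fixed point of $f_w$ gives a periodic trajectory that does not converge.

(ii)$\Rightarrow$(iii). Suppose that there is a cycle through proper faces. Then there is a nonempty word $w=w_1\dots w_p$ such that $\delta_w(F)\subseteq F$ for some proper face $F$. Choose $w$ and $F$ with $p$ minimal. By Lemma \ref{delta}(b), $f_w$ maps $\varepsilon F$ into itself, so it has a nonzero fixed point by Brouwer's theorem.

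It remains to show that $p\le W$, for which we use the antichain argument of \cite{CHJ2}. Let $F_j=\delta_{w_1\dots w_j}(F)$ for $0\le j<p$. These faces are proper, since no edge leaves $\B$. Let $0\le j<k<p$. If $F_k\subseteq F_j$, then the word $u=w_{j+1}\dots w_k$ satisfies $\delta_u(F_j)\subseteq F_j$. If $F_j\subseteq F_k$, then by Lemma \ref{delta}(a) the word $u=w_{k+1}\dots w_pw_1\dots w_j$ satisfies $\delta_u(F_k)\subseteq F_j\subseteq F_k$. In both cases $1\le|u|<p$, which contradicts minimality. Hence the $p$ faces are pairwise incomparable.

(iii)$\Rightarrow$(iv). A path with $M$ edges that avoids $\B$ repeats a node. So every such path ends at $\B$, and Lemma \ref{delta} applies.

(iv)$\Rightarrow$(i). This implication and the uniformity follow from Lemma \ref{strict}.
\end{proof}

The bound $W$ is optimal for every polyhedral norm. This follows from a one-sided version of the rank-one construction in \cite{CHJ2}.

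\begin{prop}\label{sharp}
Suppose that the unit ball of a norm, polyhedral or not, has $p$ pairwise incomparable exposed proper faces. Then there is a finite set $S$ satisfying Assumption \ref{ass} for which the answer to Problem 1 is negative, although all trajectories converge under every sequence of period less than $p$.
\end{prop}
\begin{proof}
Let $\varphi_j$ expose the face $F_j$, with indices modulo $p$, and set
$$f_j(x)=\max(\varphi_j(x),0)\,v_{F_{j+1}}.$$
These maps are nonexpansive, and $f_j(v_{F_j})=v_{F_{j+1}}$ gives a nonconverging trajectory. If $k\ne j+1$, then $v_{F_{j+1}}\notin F_k$, so the word $jk$ is strict. A sequence of period less than $p$ contains such a word infinitely often, and Lemma \ref{strict} applies.
\end{proof}

\begin{thm}\label{reach}
Let $S$ be a finite set of maps satisfying Assumption \ref{ass} for a polyhedral norm. The following are equivalent.
\begin{itemize}
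\item[(i)] The answer to Problem 2 is positive.
\item[(ii)] For each $x(0)$, there is a $\sigma$ for which the trajectory converges.
\item[(iii)] In the local graph of faces, there is a path from every node to $\B$.
\item[(iv)] There is a strict word of length at most $M^2$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (i) implies (ii). If no path leads from $F$ to $\B$, then by Lemma \ref{delta}(b) every trajectory from $\varepsilon v_F$ has constant norm. So (ii) implies (iii).

Assume (iii). As in \cite{CHJ}, start with the empty word $u$ and treat the proper faces one at a time. When treating $F$, append to $u$ the labels of a path of length at most $M$ from $\delta_u(F)$ to $\B$. The final word sends every face to $\B$, so it is strict. This proves (iv). Repeating a strict word periodically gives (i), by Lemma \ref{strict}.
\end{proof}

We now return to $\R^n$ and $\|\cdot\|_{\mathcal P}$, and note two cases in which the agents also tend to a common limit value.

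First, suppose that every new value lies in $[\min_ix_i,\max_ix_i]$. These intervals are then nested along a trajectory, so they shrink to a point when $\|x(t)\|_{\mathcal P}\to0$.

Second, suppose that the rules fix every multiple of $\one$ and are continuous and piecewise affine, with finitely many pieces. They are then positively homogeneous near $0$, so a strict word contracts the norm by a fixed factor near $0$. Hence $\|x(t)\|_{\mathcal P}$ eventually decays geometrically in Theorem \ref{main}, and also for the periodic sequence of Theorem \ref{reach}. Since the rules are Lipschitz, $x(t+1)-x(t)=O(\|x(t)\|_{\mathcal P})$, and $x(t)$ has a limit.

\section{Computational aspects}\label{comp}

In this section, we use $\|\cdot\|_{\mathcal P}$ on $\R^n$. A \emph{circuit} computes a map of $\R^n$ from the inputs and rational constants, using addition, multiplication by a rational constant, and the maximum and minimum of two values. Its size includes its inputs and outputs. Assumption \ref{ass} is a promise on the input.

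\begin{thm}\label{algo}
Let $S$ consist of $m$ maps that satisfy Assumption \ref{ass} for $\|\cdot\|_{\mathcal P}$ and are given by circuits of size at most $L$. Problems 1 and 2 can be decided with $O(3^nmL)$ operations on numbers of polynomial bit length. Both problems are PSPACE-complete, even for $m=1$.
\end{thm}
\begin{proof}
\textit{Algorithm.} On the input $sv_F$, with $s>0$ small enough, each gate has a value $a+bs$ in which $a$ and $b$ do not depend on $s$. We compute the pairs $(a,b)$ gate by gate, using the lexicographic order for maxima and minima. Their magnitudes are at most exponential in the length of the input. The product of the denominators of all constants in the circuit is a common denominator for them. So they have polynomial bit length.

We obtain $f_i(sv_F)=f_i(0)+sy$, where $f_i(0)$ is a multiple of $\one$. By Lemma \ref{delta}(d), $\delta_i(F)=\B$ if $\|y\|_{\mathcal P}<1$, and $\delta_i(F)=F(y)$ otherwise. Each edge thus costs $O(L)$ operations. Conditions (iii) of Theorems \ref{main} and \ref{reach} can be checked in time linear in the size of the graph. They can also be checked in polynomial space by Savitch's theorem, computing edges when they are needed.

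\textit{Hardness.} Take a deterministic polynomial-space machine that always halts, together with an input. Let $z\in\{0,1\}^k$ encode a configuration and a binary counter whose range exceeds the running time. Let $C(z)$ advance both by one step, leaving halted configurations unchanged, and restore the initial configuration whenever the counter overflows. Every orbit of $C$ contains the full computation. So some orbit avoids all rejecting configurations if and only if the machine accepts.

Let $n=2k$, with variables $(p,q)$, and call the vectors $(z,\neg z)$ valid. De Morgan's laws give circuits $G_1,\dots,G_n$ of polynomial size, using only $\wedge$ and $\vee$, that act as follows on a valid vector. They output $(C(z),\neg C(z))$ if $z$ is not rejecting, and $0$ if it is. Constants can be replaced by $p_1\wedge q_1$ and $p_1\vee q_1$. Define the $j$th entry of $f(p,q)$ as
$$\bigvee_l(p_l\wedge q_l)\ \vee\ \Big(G_j(p,q)\wedge\bigwedge_l(p_l\vee q_l)\Big),$$
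and read $\wedge,\vee$ as $\min,\max$ on real inputs. Then $f$ is monotone, fixes $0$ and commutes with common shifts, so it satisfies Assumption \ref{ass}.

The map $f$ agrees with $G$ on valid vectors and sends all other Boolean vectors to $0$ or $\one$. If the machine accepts, some trajectory stays valid and does not converge. If it rejects, every Boolean trajectory reaches consensus in finite time. Since $f$ commutes with thresholding at any level, every real trajectory then does so too. Problems 1 and 2 coincide for $m=1$, and PSPACE is closed under complement.
\end{proof}

For matrices, $L=O(n^2)$, and we recover the bound $O(3^nmn^2)$ of \cite{CHJ}. Also, (\ref{germ}) is a first-order sentence over the reals when $f_i$ is semialgebraic. By Tarski's theorem, both problems are therefore decidable for all semialgebraic maps with rational data that satisfy Assumption \ref{ass}.

For matrices, nonexpansiveness is equivalent to $\|f(x)\|_{\mathcal P}\le\|x\|_{\mathcal P}$. For nonlinear maps, this weaker inequality is not enough. The following proposition adapts the method of \cite{BBKPT}.

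\begin{prop}\label{undec}
Without Assumption \ref{ass}, Problems 1 and 2 are undecidable. This holds even for a single map $f$ of $\R^4$, given by a circuit, such that every entry of $f(x)$ lies in $[\min_ix_i,\max_ix_i]$.
\end{prop}
\begin{proof}
It is undecidable whether a deterministic Turing machine has a configuration, with an arbitrary infinite tape, from which it never halts \cite{Hoo}. We use the encoding of Moore \cite{Moo}. A configuration is a pair of stacks, with the state on top of the first one. Number the states and symbols from $0$ to $k-1$, and encode a stack $a_1a_2\dots$ by $\sum_l2a_l(2k)^{-l}$. Pushing $a$ is the map $s\mapsto(s+2a)/(2k)$, and popping $a$ is its inverse. The images of $[0,1]$ under the push maps are disjoint closed intervals.

A step of the machine is thus described by finitely many disjoint closed rational rectangles $R_j\subseteq[0,1]^2$ and rational affine maps $T_j:R_j\to[0,1]^2$. A nonhalting configuration gives an infinite orbit. Conversely, the symbols that an infinite orbit pops from its initial point, padded if necessary, form a nonhalting configuration.

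Consider the polyhedral cones
$$K_j=\{c\one+d\,(0,1,p):\ c\in\R,\ d\ge0,\ p\in R_j\}.$$
Let $e_j(x)$ be the sum of the violations of a system of homogeneous linear inequalities defining $K_j$. Let $A_j$ be the matrix that sends $c\one+d\,(0,1,p)$ to $c\one+d\,(0,1,T_jp)$. For $l\neq j$, the function $e_j$ is positive on the compact set $\{(0,1,p):p\in R_l\}$. We can therefore compute a $\kappa$ such that $A_jx-\kappa e_j(x)\one\le A_lx$ for all $j,l$ and all $x\in K_l$. Define, entry by entry,
$$g(x)=\max_j\big(A_jx-\kappa e_j(x)\one\big),\qquad e(x)=\min_je_j(x),$$
$$f(x)=\max\Big(\min_ix_i,\ \min\big(g(x),\ \max_ix_i-e(x)\big)\Big).$$
On $K_j$, the map $f$ equals $A_j$ and preserves $\|\cdot\|_{\mathcal P}$. Outside the cones, it strictly decreases $\|\cdot\|_{\mathcal P}$.

An infinite orbit of the maps $T_j$ thus gives a nonconverging trajectory. Conversely, a nonconverging trajectory is bounded, and the trajectory of any of its limit points has constant positive seminorm. That trajectory stays in the cones and gives an infinite orbit.
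\end{proof}

\section{Continuous time}\label{time}

In continuous time, the idea of Lemma \ref{key} gives a criterion that does not involve switching at all. Related criteria are known for linear inclusions with a polyhedral Lyapunov function \cite{BG} and for a single nonexpansive flow \cite{DS}.

\begin{thm}\label{cont}
Let $X$ have a polyhedral norm. Let $g_1,\dots,g_m$ be locally Lipschitz vector fields on $X$ that vanish at $0$ and whose forward flows are nonexpansive. All solutions of $\dot x=g_{\sigma(t)}(x)$ tend to $0$, for all measurable $\sigma$, if and only if no $g_i$ vanishes at a nonzero point.
\end{thm}
\begin{proof}
Necessity is clear. For sufficiency, write $\|x\|=\max_{\varphi\in\Phi}\varphi(x)$ with $\Phi$ a finite set of linear functionals, and let $\Phi(x)$ be the set of maximizers. Differentiating along two solutions of the same mode gives
\begin{equation}\label{diss}
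\varphi\big(g_i(x)-g_i(y)\big)\le0\qquad\text{for all }\varphi\in\Phi(x-y).
\end{equation}
Taking $y=0$ shows that the norm does not increase along switched solutions.

Suppose that the norm of some solution tends to $r>0$. By the Arzel\`a--Ascoli theorem and the closure theorem for convex differential inclusions \cite{AC}, a sequence of its time shifts converges to a solution $z$ of
$$\dot z\in\operatorname{conv}\{g_1(z),\dots,g_m(z)\}$$
with $\|z(t)\|=r$ for all $t$. Choose $t>0$ at which $z$ is differentiable and satisfies the inclusion. Put $x=z(t)$, and write $\dot z(t)$ as a convex combination $\sum_i\lambda_ig_i(x)$.

For $\varphi\in\Phi(x)$, the function $\varphi\circ z$ has a maximum at $t$, so $\sum_i\lambda_i\varphi(g_i(x))=0$. By (\ref{diss}), no term of this sum is positive. Fix $i$ with $\lambda_i>0$. Then $\varphi(g_i(x))=0$ for all $\varphi\in\Phi(x)$.

Take $\varepsilon$ from Lemma \ref{order}(b), and consider the polytope
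$$Q=\varepsilon F(x)=\{y\in\varepsilon\B:\ \varphi(y)=\varepsilon\text{ for all }\varphi\in\Phi(x)\}.$$
If $y\in Q$, then $y\preceq x$, so every $\varphi\in\Phi(x)$ belongs to both $\Phi(y)$ and $\Phi(x-y)$. Two applications of (\ref{diss}) give
$$0=\varphi(g_i(x))\le\varphi(g_i(y))\le0.$$
Also, $\psi(g_i(y))\le0$ for all $\psi\in\Phi(y)$. Hence $g_i(y)$ lies in the tangent cone of $Q$ at $y$.

Let $\pi$ be the projection onto $Q$ for some inner product. By Brouwer's theorem, $y=\pi(y+g_i(y))$ for some $y\in Q$. Then $g_i(y)$ also lies in the normal cone of $Q$ at $y$. So $g_i(y)=0$, while $\|y\|=\varepsilon$.
\end{proof}

\section{Norms that are not polyhedral}\label{other}

We say that a norm has the \emph{nonlinear finiteness property} if, for every finite set $S$ satisfying Assumption \ref{ass}, convergence of all trajectories under periodic sequences implies convergence under all sequences. This is the nonlinear version of the property in the normed finiteness conjecture of \cite{LW}.

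For a polyhedral norm, Lemma \ref{delta} shows that the words that are not strict are recognized by a finite automaton. Part (b) below shows that, in a round norm, two maps can produce the language of any binary subshift.

\begin{thm}\label{norms}
Let $X$ be a finite-dimensional normed space.
\begin{itemize}
\item[(a)] If $\B$ has at most countably many extreme points, the norm has the nonlinear finiteness property.
\item[(b)] Suppose that $\B$ has uncountably many exposed points. Let $\Omega\subseteq\{1,2\}^{\mathbb N}$ be nonempty, closed, and stable under deletion of the first letter. Then there are maps $f_1,f_2$ satisfying Assumption \ref{ass} such that $f_{i_1}\circ\dots\circ f_{i_k}$ preserves the norm of some nonzero vector if and only if $i_1\dots i_k$ is a prefix of an element of $\Omega$. In particular, the norm does not have the nonlinear finiteness property.
\end{itemize}
\end{thm}
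\begin{proof}[Proof of (a)]
A face is determined by its affine hull, which is spanned by finitely many extreme points. So there are countably many faces.

Suppose that the norm of some trajectory tends to $r>0$. Let $Y$ be the compact set of pairs $(x,\sigma)$ whose trajectory has constant norm $r$. Taking limit points shows that $Y$ is nonempty. One step of the system maps $Y$ continuously into itself, so $Y$ carries an invariant probability measure. For some face $F$, the Borel set $\{(x,\sigma)\in Y:F(x)=F\}$ has positive measure. By Poincar\'e's recurrence theorem, there are a point $x$ and a nonempty word $w$ with $\|f_w(x)\|=\|x\|=r$ and $F(f_w(x))=F(x)$. By Lemma \ref{key}, $f_w$ has a nonzero fixed point.
\end{proof}

\begin{proof}[Proof of (b)]
We store the past of the switching sequence in a Cantor subset of the unit sphere. The map $f_i$ adds the letter $i$ to this record, and it decreases the norm unless the new record belongs to $\Omega$.

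\textit{Step 1: the Cantor set.} For each exposed point $x$, choose one functional $\varphi$ of norm $1$ that exposes it. The pairs $(x,\varphi)$ form an uncountable subset of $X\times X^*$, which we equip with the maximum of the two norms. This subset contains a nonempty set $\Gamma$ without isolated points.

We choose pairs $(x_u,\varphi_u)\in\Gamma$ for the nonempty words $u$ on $\{1,2\}$, by induction on the length. Start with $\eta_0=1$ and two distinct pairs for the words of length $1$. Suppose that the points $x_u$ with $|u|=k$ are distinct. Since $\varphi_u$ exposes $x_u$, we can choose $0<\eta_k\le\eta_{k-1}/3$ so small that the caps
$$C_u=\{z:\ \|z\|=1,\ \varphi_u(z)\ge1-3\eta_k\},\qquad|u|=k,$$
are pairwise disjoint. For the words $u1$ and $u2$, choose two distinct pairs of $\Gamma$ within distance $\eta_k^3/8$ of $(x_u,\varphi_u)$. Their points lie in $C_u$, so all the points of level $k+1$ are distinct.

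For an infinite word $\omega$, the pairs attached to its prefixes converge to a pair $(x_\omega,\varphi_\omega)$. This pair depends continuously on $\omega$ and satisfies $\|x_\omega\|=\|\varphi_\omega\|=\varphi_\omega(x_\omega)=1$. If $u$ is the prefix of $\omega$ of length $k$, then
\begin{equation}\label{close}
\|\varphi_\omega-\varphi_u\|\le\sum_{l\ge k}\eta_l^3/8\le\eta_k.
\end{equation}

\textit{Step 2: the maps.} For $|u|=k$ and $\|z\|=1$, let
$$\chi_u(z)=\min\Big(1,\ \max\Big(0,\ \frac{\varphi_u(z)-1+3\eta_k}{\eta_k}\Big)\Big).$$
At each level, at most one $\chi_u(z)$ is positive. If $\chi_{ub}(z)>0$ for a letter $b$, then
$$\varphi_u(z)\ge1-3\eta_{k+1}-\eta_k^3/8\ge1-2\eta_k,$$
so $\chi_u(z)=1$. Write $u^-$ for $u$ without its last letter, and set
$$T_i^N(z)=x_i+\sum_{1\le|u|\le N}\chi_u(z)\,(x_{iu}-x_{iu^-}).$$
By the two properties just noted, the sum telescopes, and $T_i^N(z)$ is either $x_i$ or a point of a segment $[x_{iu^-},x_{iu}]$. Thus $T_i^N(z)\in\B$. For $|u|=k$, the word $iu^-$ has length $k$, so
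\begin{equation}\label{small}
\|x_{iu}-x_{iu^-}\|\le\eta_k^3/8.
\end{equation}
Hence $T_i^N$ converges uniformly to a map $T_i$ as $N\to\infty$.

Let $\ell_i(x)$ be the maximum of $0$ and of the numbers $\varphi_\omega(x)$ with $i\omega\in\Omega$. This maximum is attained by compactness. The function $\ell_i$ is $1$-Lipschitz and satisfies $0\le\ell_i(x)\le\|x\|$. Define $f_i(0)=0$ and, for $x\ne0$,
$$\rho_i(x)=\frac{\ell_i(x)^2+\|x\|^2}{2\|x\|},\qquad f_i(x)=\rho_i(x)\,T_i\Big(\frac{x}{\|x\|}\Big).$$
We have $\rho_i(x)\le\|x\|$, with equality if and only if $\ell_i(x)=\|x\|$.

\textit{Step 3: the maps are nonexpansive.} It is enough to prove this for the map $f_i^N$ defined with $T_i^N$ in place of $T_i$. For a map $h$, let
$$\operatorname{lip}h(x)=\limsup_{y\to x}\frac{\|h(y)-h(x)\|}{\|y-x\|}.$$
By restriction to segments, it suffices to show that $\operatorname{lip}f_i^N\le1$ everywhere. This is clear at $0$. Let $x\ne0$, and put $z=x/\|x\|$ and $q=\ell_i(z)$. The chain rule gives
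$$\operatorname{lip}\rho_i(x)\le q+\frac{1-q^2}{2}=1-\frac{(1-q)^2}{2}.$$
The map $x\mapsto x/\|x\|$ has $\operatorname{lip}$ at most $2/\|x\|$. Since $\|T_i^N\|\le1$ and $\rho_i(x)\le\|x\|$, we obtain
\begin{equation}\label{lip}
\operatorname{lip}f_i^N(x)\le1-\frac{(1-q)^2}{2}+2\operatorname{lip}T_i^N(z).
\end{equation}

The function $\chi_u$ is $1/\eta_{|u|}$-Lipschitz, and it is constant near $z$ unless
\begin{equation}\label{band}
1-3\eta_{|u|}\le\varphi_u(z)\le1-2\eta_{|u|}.
\end{equation}
If no word satisfies (\ref{band}), then $\operatorname{lip}T_i^N(z)=0$ and we are done. Otherwise, let $k$ be the smallest length of such a word. The caps of level $k$ are disjoint, so $\varphi_u(z)\le1-2\eta_k$ for \emph{all} $u$ of length $k$. By (\ref{close}), $q\le1-\eta_k$. At most one word of each length satisfies (\ref{band}), so (\ref{small}) gives
$$\operatorname{lip}T_i^N(z)\le\sum_{l\ge k}\eta_l^2/8\le\eta_k^2/4.$$
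The right-hand side of (\ref{lip}) is therefore at most $1$.

\textit{Step 4: the words that preserve a norm.} Suppose that $\|z\|=1$ and $\varphi_\omega(z)=1$. By (\ref{close}), $\chi_u(z)=1$ for every prefix $u$ of $\omega$. Hence $z$ determines $\omega$, and $T_i(z)=x_{i\omega}$.

It follows that $f_i$ preserves the norm of a unit vector $z$ if and only if $\varphi_\omega(z)=1$ for some $\omega$ with $i\omega\in\Omega$, and in that case $f_i(z)=x_{i\omega}$. In particular, $f_i$ preserves the norm of $x_\omega$ if and only if $i\omega\in\Omega$. The maps are positively homogeneous, and $\Omega$ is stable under deletion of the first letter. So $f_{i_1}\circ\dots\circ f_{i_k}$ preserves the norm of some nonzero vector if and only if $i_1\dots i_k\omega\in\Omega$ for some $\omega$.

\textit{Step 5: failure of finiteness.} Let $\Omega$ be the set of sequences that contain no block $www$ with $w$ nonempty. It contains the Thue--Morse sequence \cite{Lot}. Every word $www$ is then strict, so all trajectories converge under periodic sequences, by Lemma \ref{strict}. On the other hand, there are arbitrarily long trajectories on the unit sphere. By compactness, there is an infinite one.
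\end{proof}

\begin{cor}
The following hold for norms on finite-dimensional spaces.
\begin{itemize}
\item[(a)] A semialgebraic norm has the nonlinear finiteness property if and only if it is polyhedral.
\item[(b)] A norm on the plane has the property if and only if its unit ball has at most countably many extreme points.
\item[(c)] An arbitrary norm has the property with a bound on the period that is independent of $S$ if and only if it is polyhedral.
\end{itemize}
\end{cor}
\begin{proof}
Exposed points are dense among extreme points \cite[Theorem 18.6]{Roc}. So a ball that is not a polytope has infinitely many exposed points. Together with Theorem \ref{main} and Proposition \ref{sharp}, this proves (c).

If the ball is semialgebraic, so is its set of exposed points, which is then finite or uncountable. In the plane, an extreme point that is not exposed is an endpoint of one of the countably many edges. Parts (a) and (b) now follow from Theorem \ref{norms}.
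\end{proof}

\section{Conclusion}

The finite description of switched consensus systems by a graph of faces does not depend on linearity. It extends to all maps that share a fixed point and are nonexpansive in a polyhedral norm, because a trajectory of constant norm forces entire faces to follow it near the fixed point. This gives an exact convergence criterion, an optimal bound on the period of an obstruction, and singly exponential algorithms for piecewise affine consensus rules. Both main hypotheses matter. Without nonexpansiveness the problems are undecidable, and in semialgebraic norms that are not polyhedral, periodic sequences no longer suffice.

Two questions remain open. Theorem \ref{norms} does not cover unit balls with uncountably many extreme points but only countably many exposed points, a situation that cannot arise in the plane. We also do not know whether Problem 1 is decidable for piecewise affine maps that are nonexpansive in the Euclidean norm.

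\begin{thebibliography}{99}\small

\bibitem{AGH} M. Akian, S. Gaubert and A. Hochart, A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors, \emph{Discrete Contin. Dyn. Syst.} 40 (2020).

\bibitem{AGN} M. Akian, S. Gaubert and R. Nussbaum, Uniqueness of the fixed point of nonexpansive semidifferentiable maps, \emph{Trans. Amer. Math. Soc.} 368 (2016).

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{BG} F. Blanchini and G. Giordano, Polyhedral Lyapunov functions structurally ensure global asymptotic stability of dynamical networks iff the Jacobian is non-singular, \emph{Automatica} 86 (2017).

\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, \emph{Theoret. Comput. Sci.} 255 (2001).

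\bibitem{BO} V. D. Blondel and A. Olshevsky, How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard, \emph{SIAM J. Control Optim.} 52 (2014).

\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers, Efficient algorithms for the consensus decision problem, \emph{SIAM J. Control Optim.} 53 (2015); arXiv:1409.6505.

\bibitem{CHJ2} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers, Tight bounds for deciding convergence of consensus systems, arXiv:1601.04975.

\bibitem{DGT} P. Deidda, N. Guglielmi and F. Tudisco, Nonlinear joint spectral radius, arXiv:2507.11314.

\bibitem{DS} A. Duvall and E. D. Sontag, A remark on omega limit sets for non-expansive dynamics, \emph{Proc. IEEE Conference on Decision and Control}, 2024.

\bibitem{Hoo} P. K. Hooper, The undecidability of the Turing machine immortality problem, \emph{J. Symbolic Logic} 31 (1966).

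\bibitem{LW} J. C. Lagarias and Y. Wang, The finiteness conjecture for the generalized spectral radius of a set of matrices, \emph{Linear Algebra Appl.} 214 (1995).

\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}, Cambridge University Press, 2012.

\bibitem{Lot} M. Lothaire, \emph{Combinatorics on Words}, Addison-Wesley, 1983.

\bibitem{Moo} C. Moore, Generalized shifts: unpredictability and undecidability in dynamical systems, \emph{Nonlinearity} 4 (1991).

\bibitem{Mor} L. Moreau, Stability of multiagent systems with time-dependent communication links, \emph{IEEE Trans. Automat. Control} 50 (2005).

\bibitem{Paz} A. Paz, \emph{Introduction to Probabilistic Automata}, Academic Press, 1971.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sine} R. Sine, A nonlinear Perron--Frobenius theorem, \emph{Proc. Amer. Math. Soc.} 109 (1990).

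\bibitem{Wol} J. Wolfowitz, Products of indecomposable, aperiodic, stochastic matrices, \emph{Proc. Amer. Math. Soc.} 14 (1963).

\end{thebibliography}

\end{document}
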